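\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsmath,amssymb,bm}
\usepackage[round]{natbib}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\IQR}{\mathrm{IQR}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\TC}{\mathrm{TailCoR}^{(j\,k)\,\xi}}
\newcommand{\hTC}{\widehat{\mathrm{TailCoR}}{}^{(j\,k)\,\xi}_T}
\newcommand{\hQ}{\widehat{\mathrm{Q}}{}}
\newcommand{\hIQR}{\widehat{\mathrm{IQR}}{}}

\title{\textsc{A short proof of the consistency of TailCoR}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
TailCoR, due to Babi\'c, Ley, Ricci and Veredas, measures dependence by a tail interquantile range of a projection. We prove their consistency theorem by applying a weak law of large numbers, itself a one-line estimate, to a single bounded Lipschitz function on each side of a quantile. The proof is self-contained and uses no moments, no rates of convergence and no empirical process theory. It also gives uniformity in the angle of projection. The same notation yields their elliptical decomposition in a few lines.
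\end{abstract}

\section{Introduction}

\subsubsection*{Motivation}

\citet{BLRV}, BLRV henceforth, proposed TailCoR to quantify how large movements of two financial variables go together. Each variable is standardised by its median and interquantile range, the pair is projected on a line, and a tail interquantile range of the projection is recorded. Their main statistical result, Theorem 2, says that the sample version is consistent for stationary, unimodal, $S$-mixing data.\footnote{Theorem numbers and comments on proofs refer to the 2020 preprint. We keep its numbering for Theorems 1 and 2.} The difficulty is that the standardisation is estimated. An error in a scale perturbs every projected observation, and under heavy tails some of these perturbations are very large.

\subsubsection*{Literature review}

The proof of BLRV has four ingredients. Lemma 4.4 of \citet{Kreiss} is invoked to replace the estimated medians and scales by deterministic sequences at distance $O(T^{-1/2})$ from the truth. A case analysis of permutations bounds the effect of a uniform perturbation on order statistics. The perturbation is controlled by the assertion $\max_{t\le T}|X_{j\,t}|=o_p(\sqrt T)$. Finally, the limit theory of \citet{DHOV} handles the sample quantiles with known scales. The assertion on the maximum does not follow from the hypotheses: it fails for independent elliptical stable observations of index $1.5$, one of the laws that BLRV simulate.

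Quantiles of projections have also been studied in their own right. \citet[Theorem 1]{KM} show that they are jointly continuous in the direction and the random vector when the support has no gaps. They obtain consistency from this theorem, almost sure weak convergence of the empirical measure, and the Skorokhod representation. This is the closest earlier work that we know. \citet[Theorem 3.1]{AB} prove consistency uniformly in the direction for independent observations. For residuals with estimated coefficients, a common argument truncates the large observations, bounds their proportion, and then appeals to convergence of the unperturbed empirical distribution function; \citet[Section EC.3.4.2]{Zhu} is a recent instance under ergodicity. To reach Theorem 2 along any of these lines, one must also pass from $S$-mixing to the convergence of empirical distributions.

\subsubsection*{This paper}

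We use one function,
\[
h_n(x)=\min\bigl\{1,\,[\,n(c-a'x)-\|x\|\,]_+\bigr\}.
\]
As $n$ grows it tends to the indicator of the half-space $\{a'x<c\}$. It lies below the indicator of $\{b'x<c\}$ for every $b$ within $1/n$ of $a$, which disposes of the estimated scales. It is bounded, which disposes of the heavy tails. It is Lipschitz, so its law of large numbers can be read off the definition of $S$-mixing. None of the four ingredients above remains, and no Skorokhod, Glivenko--Cantelli or ergodic theorem takes their place.

The underlying devices are classical. Bounding a family of functions by one envelope over a ball of parameters is the idea of \citet{Wald}, and Lipschitz approximations of indicators appear in the proof of the portmanteau theorem \citep{Bill}. Our contribution is to let one function do both jobs.

Section 2 gives the assumptions and results, including the elliptical decomposition (Theorem 1 of BLRV). Section 3 concludes, and Appendix P contains the proofs.

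\section{TailCoR}

\subsection{Definition}

We observe $\X_1,\dots,\X_T$ in $\mathbb R^N$, write $\X$ for a vector with their common law, and fix two coordinates $j$ and $k$. The general assumptions of BLRV are as follows.

\begin{itemize}
\item[\bf G1] (a) $\{\X_t\}$ is strictly stationary, (b) the law of $\X$ is unimodal, and (c) $\{\X_t\}$ is $S$-mixing.
\item[\bf G2] $X_{j\,t}$ and $X_{k\,t}$ have densities that are continuous and positive near their quantiles.
\end{itemize}

The definition of $S$-mixing \citep{BHS} supplies random vectors $\X_t^{(m)}$, $m\ge1$, and numbers $\gamma_m\to0$, $\delta_m\to0$ such that
\begin{equation}\label{mix}
P\bigl(\|\X_t-\X_t^{(m)}\|\ge\gamma_m\bigr)\le\delta_m,
\qquad
\X_s^{(m)}\text{ and }\X_t^{(m)}\text{ are independent if }|s-t|>2m .
\end{equation}
It also requires joint independence of separated blocks, which we do not use.

From unimodality we use only that no empty strip splits the mass: for $a\in\mathbb R^N$ and $u<v$,
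\begin{equation}\label{gap}
P(a'\X\le u)>0\ \text{ and }\ P(a'\X\ge v)>0\quad\Longrightarrow\quad P(u<a'\X<v)>0 .
\end{equation}
This is the contiguous support condition of \citet{KM}. It holds whenever the support is connected, since a connected set that meets both half-spaces meets the open strip between them. BLRV cite \citet{Sherman} for unimodality but also allow asymmetry, so we check \eqref{gap} for the various usual definitions at the end of Appendix P.

For $a\in\mathbb R^N$ and $0<p<1$ let
\[
\Q^p(a)=\inf\{c:P(a'\X\le c)\ge p\},\qquad \IQR^p(a)=\Q^p(a)-\Q^{1-p}(a).
\]
Fix levels $\tau,\xi\in(1/2,1)$ and let $e_1,\dots,e_N$ be the coordinate vectors. The margins $j$ and $k$ have no atoms, so $\IQR^\tau(e_j)$ and $\IQR^\tau(e_k)$ are positive. This is our only use of {\bf G2}. For an angle $\phi\in[0,\pi]$, the projection of the standardised pair is
\[
Z_t=\frac{X_{j\,t}-\Q^{0.5}(e_j)}{\IQR^\tau(e_j)}\cos\phi+\frac{X_{k\,t}-\Q^{0.5}(e_k)}{\IQR^\tau(e_k)}\sin\phi .
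\]

\begin{description}
\item[Definition 1 (BLRV)] $\TC(\phi)$ is the difference between the $\xi$th and $(1-\xi)$th quantiles of $Z_t$, multiplied by a non-random normalisation $s_0=s_0(\xi,\tau)>0$.
\end{description}

The medians only shift $Z_t$, so they cancel from this difference. Therefore
\begin{equation}\label{pop}
\TC(\phi)=s_0\,\IQR^\xi(a_\phi),\qquad
a_\phi=\frac{\cos\phi}{\IQR^\tau(e_j)}\,e_j+\frac{\sin\phi}{\IQR^\tau(e_k)}\,e_k .
\end{equation}

\subsection{The linear and nonlinear components}

BLRV decompose TailCoR under five assumptions, {\bf E1}--{\bf E5}. The identity needs only the first.

\begin{itemize}
\item[\bf E1] $\X=_d\bm\mu+\mathcal R_\alpha\bm\Lambda\mathbf U$. Here $\mathbf U$ is uniform on the unit sphere, $\mathcal R_\alpha\ge0$ is independent of $\mathbf U$ and has a continuous law indexed by $\alpha$, and $\bm\Sigma=\bm\Lambda\bm\Lambda'$ is positive definite.
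\end{itemize}

In this model the normalisation is $s_0=s_g(\xi,\tau)=\Phi^{-1}(\tau)/\Phi^{-1}(\xi)$, with $\Phi$ the standard Gaussian distribution function. Let $\kappa(p,\alpha)$ be the $p$th interquantile range of $\mathcal R_\alpha U_1$, and put
\[
s(\xi,\tau,\alpha)=\frac{\kappa(\xi,\alpha)}{\kappa(\tau,\alpha)},\qquad
\rho_{j\,k}=\frac{\Sigma_{jk}}{\sqrt{\Sigma_{jj}\Sigma_{kk}}}.
\]

\begin{description}
\item[Theorem 1] Under {\bf E1}, $\TC(\phi)=s_g(\xi,\tau)\,s(\xi,\tau,\alpha)\sqrt{1+\rho_{j\,k}\sin2\phi}$. This is maximised by $\phi=\pi/4$ if $\rho_{j\,k}\ge0$ and by $\phi=3\pi/4$ otherwise, and at that angle
\[
\TC=s_g(\xi,\tau)\,s(\xi,\tau,\alpha)\sqrt{1+|\rho_{j\,k}|}.
\]
If second moments are finite (assumption {\bf E3} of BLRV), then $\rho_{j\,k}$ is the linear correlation, and independence of $X_{j\,t}$ and $X_{k\,t}$ gives $\TC=1$.
\item[Proof] In Appendix P.
\end{description}

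BLRV also stipulate that $s(\xi,\tau,\alpha)$ be continuous and decreasing in $\alpha$. That is a condition on the family of radial laws. Neither their proof nor ours derives it or uses it.

\subsection{Estimation}

Let $\hQ^p(a)$ and $\hIQR^p(a)$ be the quantile and interquantile range of the sample $a'\X_1,\dots,a'\X_T$. The estimator of BLRV standardises with sample medians and sample ranges, projects, and multiplies the sample tail range by the normalisation.\footnote{BLRV write $s_0$ in the definition and $s_g$ in the estimator. As in their proof, the same constant is meant on both sides, and its value is irrelevant. If a sample scale vanishes, define the estimator arbitrarily; the proof shows that this has probability tending to zero.} The medians cancel again, so
\begin{equation}\label{est}
\hTC(\phi)=s_0\,\hIQR^\xi(\hat a_\phi),\qquad
\hat a_\phi=\frac{\cos\phi}{\hIQR^\tau(e_j)}\,e_j+\frac{\sin\phi}{\hIQR^\tau(e_k)}\,e_k .
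\end{equation}

\begin{description}
\item[Theorem 2] Under {\bf G1}--{\bf G2}, for every $\phi$, as $T\to\infty$,
\[
\hTC(\phi)-\TC(\phi)=o_p(1).
\]
\item[Proof] In Appendix P.
\end{description}

BLRV suggest choosing the angle that maximises the range, although their proof keeps the angle fixed. Our argument covers that choice too.

\begin{description}
\item[Corollary 1] The convergence in Theorem 2 is uniform in $\phi\in[0,\pi]$. Hence the supremum of $\hTC(\phi)$ over a fixed grid, or over all angles, is consistent for the corresponding supremum of $\TC(\phi)$.
\item[Proof] In Appendix P.
\end{description}

Condition \eqref{gap} does not appear in the original proof, but it cannot simply be dropped. Let $V_t$ be independent standard Gaussian variables and $c=\Phi^{-1}(\xi)$. Put $X_{j\,t}=V_t$, and put $X_{k\,t}=V_t$ if $|V_t|>c$ and $X_{k\,t}=-V_t$ otherwise. Both margins are standard Gaussian, so {\bf G1}(a), {\bf G1}(c) and {\bf G2} hold. At $\phi=\pi/4$ we have $Z_t=wV_tI_{\{|V_t|>c\}}$ for a constant $w>0$, with tail quantiles $-wc$ and $0$. By the bivariate central limit theorem, with probability bounded away from zero for large $T$, each of the events $V_t>c$ and $V_t<-c$ occurs more than $(1-\xi)T$ times. The sample range is then at least $2wc-o_p(1)$, whereas the true range is $wc$.

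\section{Conclusions}

TailCoR is an interquantile range of a linear combination whose weights are themselves built from interquantile ranges. One lemma on sample quantiles, applied twice, therefore proves consistency. The proof needs only a common law for the observations, conditions \eqref{mix} and \eqref{gap}, and positive marginal scales. The limit distributions and the asymmetric decomposition in BLRV are separate statements and are not treated here.

\section*{Appendix P: proofs}

\subsection*{Proof of Theorem 1}

Let $V=\mathcal R_\alpha U_1$. It has no atoms, so $\kappa(\tau,\alpha)>0$. Like BLRV, we rely on the standard consequence of the rotation invariance of $\mathbf U$ \citep[see][]{FKN}:
\[
a'(\X-\bm\mu)=_d\sqrt{a'\bm\Sigma a}\;V,\qquad\text{so that}\qquad \IQR^p(a)=\kappa(p,\alpha)\sqrt{a'\bm\Sigma a}.
\]
Taking $a=e_j$ and $a=e_k$ gives $a_\phi'\bm\Sigma a_\phi=(1+\rho_{j\,k}\sin2\phi)/\kappa(\tau,\alpha)^2$. Taking $a=a_\phi$ then gives the formula, by \eqref{pop}, and its maximum is evident.

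With finite second moments, the covariance matrix is $\E(V^2)\bm\Sigma$, so $\rho_{j\,k}$ is the linear correlation. Under independence it vanishes, and Maxwell's classical argument applies. Write $\E e^{iuV}=\psi(u^2)$. Independence gives $\psi(u^2+v^2)=\psi(u^2)\psi(v^2)$, so the continuous function $\psi$ is exponential and $V$ is Gaussian. Thus $s(\xi,\tau,\alpha)=1/s_g(\xi,\tau)$ and $\TC=1$. Q.E.D.

\subsection*{Proof of Theorem 2}

\begin{description}
\item[Lemma 1] Assume {\bf G1}, and let $a\in\mathbb R^N$, $0<p<1$ and $\epsilon>0$. There is an $r>0$ such that, with probability tending to one,
\[
|\hQ^p(b)-\Q^p(a)|<\epsilon\quad\text{for all $b$ with }\|b-a\|\le r .
\]
In particular, $\hat a\to_p a$ implies $\hQ^p(\hat a)\to_p\Q^p(a)$, however $\hat a$ depends on the data.
\end{description}

\noindent{\bf Proof} Let $h:\mathbb R^N\to[0,1]$ be Lipschitz with constant $L$. By \eqref{mix}, we have $\E|h(\X_t)-h(\X_t^{(m)})|\le L\gamma_m+\delta_m$, and $h(\X_t^{(m)})$ is correlated with $h(\X_s^{(m)})$ for at most $4m+1$ values of $s$. Hence
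\begin{equation}\label{lln}
\E\Bigl|\frac1T\sum_{t=1}^T h(\X_t)-\E h(\X)\Bigr|\le 2(L\gamma_m+\delta_m)+\sqrt{\frac{4m+1}{T}} .
\end{equation}
Letting $T\to\infty$ and then $m\to\infty$ shows that the average tends to $\E h(\X)$ in probability.

Put $q=\Q^p(a)$. Then
\begin{equation}\label{strict}
P(a'\X<q+\epsilon)>p\qquad\text{and}\qquad P(a'\X>q-\epsilon)>1-p .
\end{equation}
The second inequality holds by the definition of $q$. If the first failed, then, as $P(a'\X\le q)\ge p$, the strip $\{q<a'x<q+\epsilon\}$ would have mass zero, with masses $p$ and $1-p$ on its two sides. This contradicts \eqref{gap}.

Now let $c=q+\epsilon$ and $h_n(x)=\min\{1,[\,n(c-a'x)-\|x\|\,]_+\}$, where $[y]_+=\max\{y,0\}$. These functions are Lipschitz, take values in $[0,1]$, and converge pointwise to $I_{\{a'x<c\}}$. By \eqref{strict} and bounded convergence we can fix $n$ with $\E h_n(\X)>p$. If $\|b-a\|\le1/n$ and $h_n(x)>0$, then $b'x\le a'x+\|x\|/n<c$. Therefore, for all such $b$ at once,
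\[
\frac1T\sum_{t=1}^T I_{\{b'\X_t<c\}}\ \ge\ \frac1T\sum_{t=1}^T h_n(\X_t).
\]
By \eqref{lln}, the right side exceeds $p$ with probability tending to one, and then $\hQ^p(b)<q+\epsilon$.

Repeat the last paragraph with $(-a,\,\epsilon-q,\,1-p)$ in place of $(a,c,p)$. With probability tending to one, for all $b$ in some fixed ball around $a$, more than $(1-p)T$ of the numbers $b'\X_t$ exceed $q-\epsilon$, and then $\hQ^p(b)>q-\epsilon$. Let $r$ be the smaller of the two radii. Q.E.D.

\medskip

Theorem 2 follows by using the lemma twice. At the fixed vectors $e_j$ and $e_k$, with $p=\tau$ and $p=1-\tau$, it shows that the denominators in \eqref{est} converge in probability to the positive denominators in \eqref{pop}. Hence $\hat a_\phi\to_p a_\phi$. At $a_\phi$, with $p=\xi$ and $p=1-\xi$, it then gives $\hIQR^\xi(\hat a_\phi)\to_p\IQR^\xi(a_\phi)$. Multiply by $s_0$. Q.E.D.

\subsection*{Proof of Corollary 1}

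Fix $\epsilon>0$ and an angle $\phi_0$. The map $\phi\mapsto a_\phi$ is continuous, and convergence of the two denominators gives $\sup_\phi\|\hat a_\phi-a_\phi\|\to_p0$. By Lemma 1, $\phi_0$ therefore has a neighbourhood $J$ such that, with probability tending to one,
\[
|\hTC(\phi)-\TC(\phi_0)|\le\epsilon\quad\text{for all }\phi\in J .
\]
Theorem 2 at each fixed $\phi\in J$ gives the same bound for $\TC(\phi)$. So, with probability tending to one, the estimation error is at most $2\epsilon$ throughout $J$. Finitely many such neighbourhoods cover $[0,\pi]$. Q.E.D.

\subsection*{Notions of unimodality}

We check that \eqref{gap} does not depend on how {\bf G1}(b) is read. Place the mode at the origin.

If $\X$ has a density, symmetric or not, that does not increase along rays from the origin, a change of variables gives
\[
\E g(\X/\lambda)\ge\lambda^N\,\E g(\X)\qquad\text{for $0<\lambda\le1$ and bounded continuous $g\ge0$.}
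\]
This inequality survives mixtures and weak limits. It therefore holds on Sherman's class, the closed convex hull of the uniform laws on symmetric convex bodies. With some positive exponent in place of $N$, it also holds by definition for the unimodal laws of \citet{OS}. Taking $g$ concentrated near a point $x$ of the support shows that $\lambda x$ is in the support. The support is thus star-shaped, hence connected, and \eqref{gap} follows.

\citet{DJ} discuss two further definitions. The first, also based on Sherman's work, asks that the mass of a symmetric convex set not increase as it is translated away from the origin. An empty strip then stays empty as it moves outwards, so one of its sides has no mass. The second asks that every $a'\X$ be unimodal on the line, in which case the support of $a'\X$ is an interval. Both give \eqref{gap}.

\end{document}
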